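# Discrepancy Characterizes the Sample Efficiency of Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that cannot represent a target policy may still match its return, provided it can represent the action values of the environment. We determine the statistical rate of this problem for every class of value functions. At any fixed horizon, the minimax expected suboptimality from $N$ demonstrations of an arbitrary target is $\mathrm{disc}_N/N$ up to logarithms, where $\mathrm{disc}_N$ is the combinatorial *discrepancy* of the class. For general horizon $H$, our upper and lower bounds differ by one further factor of $H$. We remove this factor in the two cases that decide what representation learning is worth. If the environment is linear in a known $d$-dimensional representation and has two actions, the minimax rate is $\tilde\Theta(dH^2/N)$. If the representation is only known to lie in a set $\Phi$ of at least polynomial size, the rate is $\tilde\Theta(\sqrt{(d+\log|\Phi|)H^3/N})$. Pretraining a representation on offline data therefore changes the exponent of $N$.

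## 1 Introduction

Imitation learning asks for a policy that performs as well as an unknown *target policy*, given only demonstrations. Most guarantees assume that the target lies in a small policy class, which is hard to justify for a human demonstrator. Nachum and Yang [1] showed that structure in the *environment* can replace this assumption. If a representation learned from offline data predicts rewards and transitions, then behavioral cloning on top of it matches the return of any target.

How many demonstrations does this approach need, and how many does the representation save? Beyond tabular problems, the available bounds for arbitrary targets decay like $N^{-1/2}$ for linear value classes and $N^{-1/4}$ for general ones [1, 5]. They come from uniform convergence, which measures how well a function class correlates with *random* signs.

In this work, we show that the right measure is how little the class correlates with the *best* signs. This quantity is the discrepancy, and it gives both an upper and a lower bound for every class. The upper bound comes from a new learner that erases the target's action from the demonstrations while preserving the mean of every value function. The lower bound turns any imitation learner into a procedure for finding good signs.

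We then give a second learner with optimal dependence on the horizon, both for linear classes and for unions of them. Together with the lower bound, it shows that knowing the representation squares the relative error of imitation.

## 2 Related Work

Representation learning for imitation has been analyzed using several experts [3] and using offline dynamics data [1, 2, 4]. Our setting follows [1]. The closest bounds are those of Moulin, Neu and Viano [5], who assume realizable action values and allow any target. For error $\varepsilon$ they need $\tilde O(dH^4/\varepsilon^2)$ samples with linear classes, and $\tilde O(H^8\log\mathcal N/\varepsilon^4)$ with classes of covering number $\mathcal N$. We obtain $\tilde O(dH^2/\varepsilon)$ and $\tilde O(H^3\log\mathcal N/\varepsilon^2)$, and show that both are optimal. Their linear algorithm runs in polynomial time and needs realizability only for softmax policies, whereas ours does neither.

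Joshi et al. [6] treat one-step problems with finite reward classes, with rate $1/N$ for optimal targets and $N^{-1/2}$ otherwise. Viano et al. [7] show that realizing only the target's value function is insufficient offline. Rates of order $1/N$ are also known for tabular problems [8], realizable deterministic targets [9] and regularized objectives [10].

Several of our tools come from other areas. The link between discrepancy and stable data release, and the method of adding correlated Gaussian noise and then projecting, come from differential privacy [12, 13]. We rely on a factorization theorem of Dadush et al. [11]. Inserting the test point into the sample is the device of conformal prediction [14]. Our second learner combines defensive forecasting [15], online moment calibration [16], a targeted one-step correction [17] and a total-variance argument [18]. Our lower bound combines the unseen-state argument of [8] with iterated partial coloring [19].

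## 3 Background

We write $\lesssim$ for inequality up to a universal constant, and assume $N\ge6$.

**MDP Notation.** An MDP has countable states $S$, finite actions $A$ with $|A|\ge2$, rewards $\mathcal R(s,a)\in[-1,1]$, transitions $\mathcal P$, initial distribution $\mu$ and discount $\gamma$. Put $H=1/(1-\gamma)$, and let $J(\pi)$ be the expected discounted return. Write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$. For stationary $\pi$ we use values normalized to $[-1,1]$:
$$Q^\pi=(1-\gamma)\mathcal R+\gamma\mathcal PV^\pi,\qquad V^\pi(s)=Q^\pi(s,\pi).$$

**Demonstrations.** The target $\pi_*$ may be stochastic, suboptimal and history dependent. As in [1, 5], the learner receives $N$ independent pairs from
$$\nu(s,a)=(1-\gamma)\textstyle\sum_{t\ge0}\gamma^t\Pr[s_t=s,\,a_t=a\mid\pi_*].$$
It does not know $\mathcal R$, $\mathcal P$ or $\mu$. The state marginal of $\nu$ satisfies
$$d^{\pi_*}=(1-\gamma)\mu+\gamma\,\nu\mathcal P.\tag{1}$$
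Integrating $V^\pi$ against (1) gives the performance difference identity [22]:
$$J(\pi_*)-J(\pi)=H^2\,\mathrm{Err}_\pi(Q^\pi),\qquad \mathrm{Err}_\pi(f):=\mathbb E_\nu[f(s,a)-f(s,\pi)].\tag{2}$$

**Value Classes.** A value class is a set $\mathcal G$ of functions $\mathcal X\to[-1,1]$ with $\mathcal G=-\mathcal G$. An MDP with a known feature map $\varphi:S\times A\to\mathcal X$ is *$\mathcal G$-realizable* if for every stationary $\pi$ there are $g\in\mathcal G$ and $c:S\to\mathbb R$ with
$$Q^\pi(s,a)=g(\varphi(s,a))+c(s).$$
The *discrepancy* of the class is
$$\mathrm{disc}_n(\mathcal G)=\sup_{k\le n}\ \sup_{x_1,\dots,x_k\in\mathcal X}\ \min_{\sigma\in\{\pm1\}^k}\ \sup_{g\in\mathcal G}\Big|\sum_{i=1}^k\sigma_ig(x_i)\Big|.$$

**Learning Goal.** As in [5, 8], our main criterion is expected suboptimality. For given $A$ and $\gamma$, let
$$\mathrm{Risk}_N(\mathcal G)=\inf_{\text{learners}}\ \sup\ \mathbb E[J(\pi_*)-J(\hat\pi)],$$
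where the supremum is over $\mathcal G$-realizable MDPs with their feature maps, and over all targets. The output $\hat\pi$ may be any policy. We also consider $\mathrm{PerfDiff}(\hat\pi,\pi_*)=|J(\pi_*)-J(\hat\pi)|$, the criterion of [1]. Suboptimality and $\mathrm{PerfDiff}$ coincide when the target is optimal.

## 4 Imitation with Minimax Performance Bounds

### 4.1 General Value Classes

**Theorem 1.** *Let $\mathcal G$ be any value class, $N\ge H$ and $n=\lceil N/H\rceil$. Then*
$$\frac1{\log N}\cdot\frac{H^2(\mathrm{disc}_n(\mathcal G)-1)}{N}\ \lesssim\ \mathrm{Risk}_N(\mathcal G)\ \lesssim\ \log^2|A|\,\log^{11/2}N\cdot\frac{H^3(\mathrm{disc}_n(\mathcal G)+1)}{N}.$$

*Proof in Appendix A.2.*

Every discrepancy estimate is thus also an estimate of the risk of imitation. The table lists examples at fixed $H$ and $|A|$. Discrepancy is unchanged by passing to the symmetric convex hull, so each row applies to that hull.

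| Class | $\mathrm{disc}_n$ | $\mathrm{Risk}_N$ |
|---|---|---|
| Bounded functions in a $d$-dimensional space | $O(d)$ [20] | $\tilde O(d/N)$ |
| $K$ functions | $O(\sqrt{\min\{K,\,n\log K\}})$ [21] | $\tilde O(\min\{\sqrt K/N,\ \sqrt{\log K/N}\})$ |
| Axis-parallel boxes in $\mathbb R^k$, $k$ fixed | $\log^{O(k)}n$ [19] | $\tilde O(1/N)$ |
| Halfspaces in $\mathbb R^k$, $k\ge2$ fixed | $\Theta(n^{1/2-1/(2k)})$ [19] | $\tilde\Theta(N^{-1/2-1/(2k)})$ |

For instance, the last row gives the exact exponent for one-hidden-layer threshold networks of unlimited width with $\ell_1$-bounded output weights.

### 4.2 Optimal Dependence on Horizon

Now let $\mathcal Q$ be a class of functions $S\times A\to[-1,1]$ that contains a sup-norm $1/N$-net of size $\mathcal N$. We allow misspecification. Put $\|f\|_*=\mathbb E_{s\sim d^{\pi_*}}\max_a|f(s,a)|$, and suppose that for every stationary $\pi$ some $f\in\mathcal Q$ has $\|Q^\pi-f\|_*\le\beta$.

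**Theorem 2.** *There is a learner whose stationary output $\pi_0$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{PerfDiff}(\pi_0,\pi_*)\lesssim\sqrt{\frac{H^3\log(N\mathcal N/\delta)}N}+H^2\beta.$$

*Proof in Appendix B.1.*

For convex classes, the complexity of the class enters only at order $1/N$.

**Theorem 3.** *Suppose also that $\mathcal Q$ is convex, symmetric and compact in sup norm. There is a learner whose stationary output $\hat\pi$ satisfies*
$$\big|J(\pi_*)-\mathbb EJ(\hat\pi)\big|\lesssim\frac{H^2\log(N\mathcal N)}N+H^2\beta,$$
$$\mathbb E\,\mathrm{PerfDiff}(\hat\pi,\pi_*)\lesssim\sqrt{\frac{H^3}N}+\frac{H^2\log(N\mathcal N)}N+H^2\beta.$$

*Proof in Appendix B.2.*

### 4.3 The Value of a Representation

In [1], offline pretraining yields a representation $\phi:S\to\mathbb R^d$, a reward model $\hat{\mathcal R}(s,a)=r(a)^\top\phi(s)\in[-1,1]$ and a transition kernel $\hat{\mathcal P}(s'|s,a)=\psi(s',a)^\top\phi(s)$. Their error, under offline states $d^{\rm off}$ and uniform actions, is
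$$\epsilon_{\rm R,T}=|A|H\sqrt{\mathbb E(\mathcal R-\hat{\mathcal R})^2}+2\gamma|A|H^2\sqrt{\tfrac12\mathbb E\,D_{\rm KL}(\mathcal P\|\hat{\mathcal P})}.$$

**Corollary 4.** *Given $\phi$, the learner of Theorem 3 achieves*
$$\mathbb E\,\mathrm{PerfDiff}(\hat\pi,\pi_*)\lesssim\sqrt{1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off})}\cdot\epsilon_{\rm R,T}+\frac{d|A|H^2\log N}N+\sqrt{\frac{H^3}N}.$$
*The last term can be dropped for expected suboptimality.*

*Proof in Appendix B.3.*

The pretraining term is that of [1], up to a constant. For $d$ latent states, their demonstration term is $H^2\sqrt{d|A|/N}$. Our next result shows that the new demonstration terms are optimal, and that they are unattainable without the representation.

**Theorem 5.** *Let $|A|=2$ and $5\le d\le N/H$. Consider MDPs whose rewards and transitions are exactly linear in some $\phi:S\to\mathbb R^d$, with arbitrary targets. The following hold up to powers of $\log N$.*

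*(a) If $\phi$ is given, the minimax expected suboptimality is $dH^2/N$, and the minimax expected $\mathrm{PerfDiff}$ is $dH^2/N+\sqrt{H^3/N}$.*

*(b) Suppose the learner is given only a worst-case set of at most $K$ maps that contains $\phi$, where $K\ge(2N)^8$ and $\log_2K\le N/H$. Then both quantities are $\sqrt{(d+\log K)H^3/N}$.*

*Proof in Appendix B.4.*

Relative to the scale $H$ of returns, the expected suboptimality is $dH/N$ with the representation and at least about $\sqrt{dH/N}$ without it. This holds even when $O(\log N)$ bits suffice to name the representation.

## 5 Learning the Policies

### 5.1 Erasing the Target's Action

Consider two actions, and imagine that the target's action at a test state were known. We could insert this labeled state into a batch of demonstrations and relabel the whole batch at random. Small discrepancy permits a relabeling with two properties:

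- The sum of each $g\in\mathcal G$ over the batch changes by about the discrepancy.
- No single input label has much influence on the output.

By exchangeability, the test point bears only its equal share of the error. By the second property, its new label has partly forgotten the old one. After $O(\log N)$ repetitions with fresh batches, the output hardly depends on the initial label. We may therefore start from an arbitrary action, and the target's action is never needed. Appendix A gives the full construction.

### 5.2 Calibration and Correction

Let $N_0=\lfloor N/2\rfloor$ and $\Psi(x,y)=x^2(9+y^2)$. The *tests* are the functions $f$, $f^2$ and $\frac1{10}\Psi(\frac{f'-f}2,f)$, for $f,f'$ in the net of $\mathcal Q$. All take values in $[-1,1]$. For a test $u$, a step $\eta\in\{\pm j/(8N_0):1\le j\le N_0\}$ and $p\in\Delta(A)$, define
$$\mathsf T_{u,\eta}(s,a,p)=z+2z^2-5v,\qquad z=\eta\,(u(s,a)-u(s,p)),\qquad v=\eta^2\,\mathrm{Var}_{a'\sim p}\,u(s,a').$$

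**Calibration.** Start from weights $W_0(u,\eta)=1$. For $t=1,\dots,N_0$, set
$$\pi_t(s)\in\arg\min_p\max_a\sum_{u,\eta}W_{t-1}(u,\eta)\,e^{\mathsf T_{u,\eta}(s,a,p)},$$
$$W_t(u,\eta)=W_{t-1}(u,\eta)\,e^{\mathsf T_{u,\eta}(s_t,a_t,\pi_t(s_t))},$$
where $(s_t,a_t)$ is the $t$-th demonstration. The policy of Theorem 2 is the statewise average $\pi_0=\frac1{N_0}\sum_{t=1}^{N_0}\pi_t$.

**Correction.** Let $\mathrm{Cov}_s$ and $\mathrm{Var}_s$ refer to $a\sim\pi_0(s)$. Write $\mathrm{Err}=\mathrm{Err}_{\pi_0}$ and $\Sigma(f,f')=\mathbb E_\nu\mathrm{Cov}_s(f,f')$. Let $\widehat{\mathrm{Err}}$ and $\hat\Sigma$ be their empirical versions on the next $N_0$ demonstrations. The policy of Theorem 3 is
$$\hat\pi(a|s)=\pi_0(a|s)\big(1+\lambda(s,a)-\lambda(s,\pi_0)\big),\qquad\lambda\in\arg\max_{f\in\mathcal Q/2}\Big\{\widehat{\mathrm{Err}}(f)-\tfrac12\hat\Sigma(f,f)\Big\}.$$
This is a valid policy because $|\lambda|\le1/2$. For every $f$ it satisfies
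$$f(s,\hat\pi)=f(s,\pi_0)+\mathrm{Cov}_s(\lambda,f).\tag{3}$$

## 6 Conclusion

The statistical cost of imitating an arbitrary policy is governed by the discrepancy of the environment's value class. This explains the benefit of a representation: one linear space has bounded discrepancy, while a union of polynomially many can have discrepancy of order $\sqrt{dn}$.

**Limitations.** We do not claim computational efficiency. Theorem 1 leaves a factor of $H$, its guarantee is in expectation, and its output policy is time dependent. All results concern independent state-action pairs. The upper bounds apply to trajectories by sampling one pair from each, but the lower bounds do not cover learners that observe transitions.

## References

[1] O. Nachum, M. Yang. Provable representation learning for imitation with contrastive Fourier features. NeurIPS 2021.

[2] M. Yang, S. Levine, O. Nachum. TRAIL: Near-optimal imitation learning with suboptimal data. arXiv:2110.14770.

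[3] S. Arora, S. Du, S. Kakade, Y. Luo, N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. ICML 2020.

[4] H. Ma, B. Dai, Z. Ren, Y. Wang, N. Li. Offline imitation learning upon arbitrary demonstrations by pre-training dynamics representations. arXiv:2508.14383.

[5] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS 2025.

[6] N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464.

[7] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? arXiv:2607.29617.

[8] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS 2020.

[9] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? NeurIPS 2024.

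[10] H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

[11] D. Dadush, A. Nikolov, K. Talwar, N. Tomczak-Jaegermann. Balancing vectors in any norm. FOCS 2018.

[12] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC 2013.

[13] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.

[14] V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[15] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS 2005.

[16] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739.

[17] M. van der Laan, D. Rubin. Targeted maximum likelihood learning. Int. J. Biostatistics, 2006.

[18] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

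[19] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[20] I. Bárány, V. Grinberg. On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl., 1981.

[21] J. Spencer. Six standard deviations suffice. Trans. AMS, 1985.

[22] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

## Appendix A: Proofs

### A.1 Foundational Lemmas

For $x\in\mathcal X$ let $u(x)=(g(x))_{g\in\mathcal G}$, with the sup norm $\|\cdot\|$. We use the following theorem, which says that hereditary discrepancy in any norm controls a Gaussian factorization.

**Lemma 6** (Dadush et al. [11]). *Let $u_1,\dots,u_k$ be vectors in a normed space such that every subfamily has a signed sum of norm at most $D$. Then there are $b_1,\dots,b_k\in\mathbb R^k$ with $\|b_i\|_2\le1$ and a linear map $\Gamma$ with $\Gamma b_i=u_i$, such that $\mathbb E\|\Gamma\xi\|\lesssim D\log^{5/2}(2k)$ for a standard Gaussian vector $\xi$.*

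**Lemma 7** (Stable relabeling). *Given pairs $(x_i^0,x_i^1)_{i=1}^m$ in $\mathcal X$, there is a randomized map from $y\in\{0,1\}^m$ to $Y\in\{0,1\}^m$ such that:*

*(i) For every $y$, we have $\mathbb E\big\|\sum_i\big(u(x_i^{Y_i})-u(x_i^{y_i})\big)\big\|\le\Delta_m$, where $\Delta_m:=C\log^{5/2}(2m)\,\mathrm{disc}_m(\mathcal G)$ and $C$ is universal.*

*(ii) Changing one coordinate of $y$ changes the law of $Y$ by at most $1/2$ in total variation.*

*Proof.* Apply Lemma 6 to the $2m$ vectors $u(x_i^a)$, with $D=\mathrm{disc}_{2m}\le2\,\mathrm{disc}_m$. Call the resulting vectors $b_i^a$, and put $b(y)=\sum_ib_i^{y_i}$. Draw $R=b(y)+2\xi$, and let $Y$ minimize $\|\Gamma(R-b(Y))\|$, with ties broken in a fixed order.

Since $y$ is a candidate, $\|\Gamma(b(Y)-b(y))\|\le4\|\Gamma\xi\|$. This gives (i). Changing one label moves $b(y)$ by at most $2$, so the two laws of $R$ have KL divergence at most $1/2$. Pinsker's inequality gives (ii). ∎

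**Lemma 8** (Binary decisions). *Let $\rho$ be a distribution over $(c,y)$, where $y\in\{0,1\}$ and each context $c$, from a countable set, determines a known pair $(x_c^0,x_c^1)$. From $L(m-1)$ samples one can construct a random function $h$ from contexts to $\{0,1\}$ such that, for every $g\in\mathcal G$,*
$$\Big|\mathbb E_h\,\mathbb E_\rho\big[g(x_c^{h(c)})-g(x_c^y)\big]\Big|\le L\Delta_m/m+2^{1-L}.$$

*Proof.* For a list $B$ of $m-1$ examples, define a Markov kernel $\mathsf K_B$ on examples as follows. Insert $(c,y)$ into $B$ at a uniformly random position, apply Lemma 7 to the resulting list, and return $c$ with its new label.

Let $\rho_0=\rho$. For $k=1,\dots,L$, take $m-1$ fresh samples and pass each independently through $\mathsf K_{B_1},\dots,\mathsf K_{B_{k-1}}$. Call the resulting list $B_k$, and set $\rho_k=\rho_{k-1}\mathsf K_{B_k}$.

Condition on $B_1,\dots,B_{k-1}$. Then $B_k$ consists of independent draws from $\rho_{k-1}$. After we insert one more such draw, the list is independent of the insertion position. The expected change of $g$ at that position is therefore $1/m$ times the expected total change. Lemma 7(i) gives
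$$\big|\mathbb E\big[\mathbb E_{\rho_k}g(x_c^y)-\mathbb E_{\rho_{k-1}}g(x_c^y)\big]\big|\le\Delta_m/m.$$

For fixed $B_k$ and $c$, the kernel acts on the label as a two-state chain. By Lemma 7(ii), its two rows are within $1/2$ in total variation. Hence the two rows of $\mathsf K_{B_1}\cdots\mathsf K_{B_L}$ are within $2^{-L}$.

Independently for each $c$, let $h(c)$ be the label obtained by passing $(c,0)$ through this product. Given the batches, the law of $(c,h(c))$ is within $2^{-L}$ of $\rho_L$. Summing the errors proves the claim. ∎

For the lower bound we use **one-decision MDPs**. Fix points $x_1,\dots,x_k$ with $2\le k\le n$. Group them into $m=\lfloor k/2\rfloor$ pairs $(x_i^0,x_i^1)$, with at most one point left over. For $g\in\mathcal G$, define an MDP on the states $\{1,\dots,m,+,-\}$:

- In state $i$, action $a\in\{0,1\}$ has feature $x_i^a$ and reward $g(x_i^a)$. It leads to state $\pm$ with probability $(1\pm g(x_i^a))/2$.
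- The states $\pm$ are absorbing, with reward $\pm1$ and feature $x_1$ for every action.
- Any further actions duplicate action $0$.

Every policy has $Q^\pi(i,a)=g(x_i^a)$ and $Q^\pi(\pm,a)=\pm1$, so the MDP is $\mathcal G$-realizable.

**Lemma 9** (Learners give colorings). *Let $N\ge H$ and $D=\min_\sigma\|\sum_{i\le k}\sigma_iu(x_i)\|$. Let $\varepsilon$ be the worst expected suboptimality of a learner over these MDPs, all initial distributions and all targets. Then $\varepsilon\gtrsim H^2(D-1)/(N\log N)$.*

*Proof.* Let $v_i=u(x_i^1)-u(x_i^0)$. Fix weights $w\in[0,1]^m$ and labels $y\in\{0,1\}^m$. The target plays $y_i$ in state $i$ and $0$ in the absorbing states. Set $\mu(i)=w_i/(2n)$, so these masses total at most $1/4$. Divide the remaining mass so that
$$\mu(+)-\mu(-)=-\gamma\textstyle\sum_i\mu(i)\,g(x_i^{y_i}).$$
Then $d^{\pi_*}(+)=d^{\pi_*}(-)$ and $d^{\pi_*}(i)=w_i/(2nH)\le1/(2N)$. In particular, the law of the data does not depend on $g$.

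Let $p_i(w,y)$ be the probability, averaged over the data and the learner's randomness, that the output plays $1$ when started in state $i$. Put $z_i=y_i-p_i(w,y)\in[-1,1]$. The expected suboptimality is $\frac H{2n}\sum_iw_iz_iv_i(g)$. Since $\mathcal G$ is symmetric, for all $w$ and $y$,
$$\Big\|\sum_iw_iz_iv_i\Big\|\le B:=\frac{2n\varepsilon}H.\tag{4}$$

State $i$ appears in the data with probability at most $1/2$. Flipping $y_i$ therefore changes $p_i$ by at most $1/2$, so the two corresponding values of $|z_i|$ sum to at least $1/2$. For uniform $y$ we get $\mathbb E|z_i|\ge1/4$ and $\mathbb Ez_i^2\ge1/16$. Taking $w$ to be a coordinate vector in (4) also gives $\|v_i\|\le4B$.

Now run a random walk $\zeta\in[-1,1]^m$ from $0$. At each step, set $w_i=1-|\zeta_i|$, draw a uniform $y$ and an independent uniform sign $\tau$, and add $\tau w_iz_i$ to each $\zeta_i$. By (4), a step moves $\sum_i\zeta_iv_i$ by at most $B$.

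With $\mathrm{sgn}(0)=1$, the new weight satisfies $w_i'\le w_i(1-\tau\,\mathrm{sgn}(\zeta_i)z_i)$. Since $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$,
$$\mathbb E\big[\sqrt{w_i'}\mid\zeta\big]\le\tfrac{127}{128}\sqrt{w_i}.$$
After $t=\lceil128\log m\rceil$ steps, some outcome thus has $\sum_iw_i\le\sum_i\sqrt{w_i}\le1$. Rounding that outcome gives $\|\sum_i\mathrm{sgn}(\zeta_i)v_i\|\le(t+4)B$.

This signs all paired points, and the leftover point adds at most $1$. Hence $D\le(t+4)B+1$. Finally, $n\le2N/H$ and $t+4\lesssim\log N$. ∎

### A.2 Proof of Theorem 1

The lower bound follows from Lemma 9 by taking the supremum over points.

For the upper bound, set
$$q=\lceil\log_2|A|\rceil,\qquad L=\lceil\log_2N\rceil,\qquad T=\lceil H\log N\rceil,\qquad m=\lceil N/(TqL)\rceil\le n.$$
By duplicating actions, identify $A$ with $\{0,1\}^q$.

*Many actions.* We construct maps $\alpha_j$ that complete a $j$-bit prefix to an action, starting from $\alpha_q(s,a)=a$. For $j=q,\dots,1$, apply Lemma 8 to fresh demonstrations, with context $(s,a_{<j})$, label $a_j$ and pair
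$$x^y=\varphi\big(s,\alpha_j(s,(a_{<j},y))\big),\qquad y\in\{0,1\}.$$
With the resulting $h_j$, define $\alpha_{j-1}(s,a_{<j})=\alpha_j\big(s,(a_{<j},h_j(s,a_{<j}))\big)$.

This yields a random map $\alpha_0:S\to A$ from $qL(m-1)$ samples. Let $\bar\pi(a|s)=\Pr[\alpha_0(s)=a]$, which is a nonrandom stationary policy. Apply Lemma 8 at each level, conditionally on the levels already built, and sum. For every $g\in\mathcal G$,
$$|\mathrm{Err}_{\bar\pi}(g\circ\varphi)|\le q\big(L\Delta_m/m+2^{1-L}\big).$$
Functions of the state alone have $\mathrm{Err}_{\bar\pi}=0$. So realizability and (2) give
$$|J(\pi_*)-J(\bar\pi)|\le H^2q\big(L\Delta_m/m+2/N\big).$$

*Many time steps.* Build $T$ independent copies of $\alpha_0$, using at most $N$ samples in total. Let $\hat\pi$ use copy $t$ at time $t<T$, and act arbitrarily afterwards. Copy $t$ is independent of the history up to and including $s_t$. Averaged over the construction, the first $T$ steps therefore have the same law as under $\bar\pi$. Hence
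$$|\mathbb EJ(\hat\pi)-J(\bar\pi)|\le2H\gamma^T\le2H/N.$$
Substituting $1/m\le TqL/N$ and $\Delta_m\lesssim\log^{5/2}(N)\,\mathrm{disc}_n(\mathcal G)$ completes the proof. ∎

## Appendix B: Dependence on Horizon

We use the notation of Section 5.2, and put
$$\epsilon=\frac{\log(N\mathcal N/\delta)}N,\qquad\kappa=\epsilon+\beta,\qquad\Sigma(f)=\Sigma(f,f),\qquad G(f)=\mathbb E_\nu\big(f(s,a)-f(s,\pi_0)\big)^2.$$
We repeatedly use that $x\lesssim\sqrt{xy}+z$ implies $x\lesssim y+z$ for nonnegative $x,y,z$.

**Lemma 10** (Calibration). *With probability at least $1-\delta$, the following holds for all $\alpha\ge0$ and all $f:S\times A\to[-1,1]$ within $\|\cdot\|_*$-distance $\alpha$ of a test:*
$$|\mathrm{Err}(f)|\lesssim\sqrt{\epsilon\,\Sigma(f)}+\epsilon+\alpha,\qquad G(f)\lesssim\Sigma(f)+\epsilon+\alpha.$$

*Proof.* We have $|z|\le1/4$ and $v\le1/64$. Thus $e^{z+2z^2}\le1+z+5z^2$, and so $\mathbb E_{a\sim p}\,e^{\mathsf T(s,a,p)}\le(1+5v)e^{-5v}\le1$.

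The function $\mathsf T$ is convex in $p$, because $z$ is affine and $v$ is concave. By the minimax theorem, the value of the problem defining $\pi_t(s)$ is at most $\sum W_{t-1}$, since any distribution over $a$ can be answered by taking $p$ equal to it. So the total weight never increases. If $M\le6N_0\mathcal N^2$ is the number of pairs $(u,\eta)$, the realized scores of each pair satisfy $\sum_t\mathsf T_t\le\log M$.

Let $\mathbb E_{t-1}$ condition on the first $t-1$ samples. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\tfrac18\textstyle\sum_t\big(\mathbb E_{t-1}[\mathsf T_t-\mathsf T_t^2/8]-\mathsf T_t\big)\Big)$$
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ every pair satisfies $\sum_t\mathbb E_{t-1}[\mathsf T_t-\mathsf T_t^2/8]\le9\log(M/\delta)$.

Next, $\mathsf T^2\le\frac92z^2+v$, so $\mathsf T-\mathsf T^2/8\ge z+z^2-6v$. The right side is convex in $p$. Jensen's inequality yields
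$$\eta\,\mathrm{Err}(u)+\eta^2G(u)-6\eta^2\Sigma(u)\lesssim\epsilon.$$
Adding the cases $\eta=\pm1/8$ gives $G(u)\lesssim\Sigma(u)+\epsilon$. To bound $\mathrm{Err}(u)$, choose $\eta$ of the same sign, with magnitude within a factor of two of $\frac18\min\{1,\sqrt{\epsilon/\Sigma(u)}\}$. The grid contains such a step because $\sqrt\epsilon\ge1/N_0$.

Finally, if $\|f-u\|_*\le\alpha$, then $|\mathrm{Err}(f-u)|$, $\Sigma(f-u)$ and $G(f-u)$ are all $\lesssim\alpha$. The bounds transfer to $f$ because $\sqrt\Sigma$ and $\sqrt G$ are seminorms. ∎

The lemma applies to all of $\mathcal Q$ with $\alpha=1/N\le\epsilon$. By Lipschitz continuity, it also applies with $\alpha\lesssim\kappa$ to $Q^\pi$, $(Q^\pi)^2$ and $\frac1{10}\Psi(\frac{Q^{\pi'}-Q^\pi}2,Q^\pi)$, for all stationary $\pi,\pi'$. From now on, write $Q,V$ for the values of $\pi_0$ and $Q',V'$ for those of $\hat\pi$.

**Lemma 11** (Total variance). *On the event of Lemma 10, $\Sigma(Q)\lesssim1/H+\kappa$.*

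*Proof.* Jensen's inequality gives $Q^2\le(1-\gamma)+\gamma\mathcal PV^2$. By (1), $\mathbb E_\nu Q^2\le1/H+\mathbb E_\nu V^2$. Therefore
$$\Sigma(Q)=\mathbb E_\nu Q^2-\mathrm{Err}(Q^2)-\mathbb E_\nu V^2\le1/H+|\mathrm{Err}(Q^2)|.$$
Since $\Sigma(Q^2)\le4\Sigma(Q)$, Lemma 10 gives $\Sigma(Q)\lesssim1/H+\sqrt{\epsilon\Sigma(Q)}+\kappa$. ∎

The value function $Q'$ depends on the samples used for the correction, so it could correlate with their noise. The next lemma limits this dependence, with no factor of $H$.

**Lemma 12** (Sensitivity). *On the event of Lemma 10, $X=(Q'-Q)/2$ satisfies $\Sigma(X)\lesssim\Sigma(\lambda)+\kappa$.*

*Proof.* Take $(x,y)$ and $(x_0,y_0)$ in $[-1,1]^2$, and put $h=x-x_0$ and $t=x_0(y-y_0)$. Expanding shows that $\Psi(x,y)$ exceeds its tangent plane at $(x_0,y_0)$ by
$$9h^2+2y_0ht+(t+hy)^2\ \ge\ 9h^2+t^2-4|ht|\ \ge\ h^2+t^2/2.\tag{5}$$
In particular, $\Psi$ is convex on the square. We also have
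$$|\Psi(x,y)-\Psi(x_0,y_0)|\le20|h|+2|t|.\tag{6}$$

Let $F=\Psi(X,Q)$, $\bar X(s)=X(s,\pi_0)$ and $W=\Sigma(X)+\mathbb E_\nu[\bar X^2\,\mathrm{Var}_sQ]$. Apply (5) and (6) at $(x_0,y_0)=(\bar X(s),V(s))$, and average over $a\sim\pi_0(s)$ and $s$. This gives
$$W/2\le\mathbb E_\nu\big[F(s,\pi_0)-\Psi(\bar X,V)\big],\qquad\Sigma(F)\lesssim W.$$

Let $U=(V'-V)/2$. The Bellman equations read $(X,Q)=(1-\gamma)(0,\mathcal R)+\gamma\mathcal P(U,V)$. Convexity and $\Psi(0,\cdot)=0$ give $F\le\gamma\mathcal P\Psi(U,V)$. Since $\Psi\ge0$, (1) yields $\mathbb E_\nu F\le\mathbb E_\nu\Psi(U,V)$. Hence
$$W/2\le|\mathrm{Err}(F)|+\mathbb E_\nu\big[\Psi(U,V)-\Psi(\bar X,V)\big].$$

By (3), $U=\bar X+b$, where
$$b=\tfrac12\mathrm{Cov}_s(\lambda,Q')=\tfrac12\mathrm{Cov}_s(\lambda,Q)+\mathrm{Cov}_s(\lambda,X).$$
The last expectation is at most $10\,\mathbb E_\nu[b^2+2|\bar Xb|]$. By Cauchy–Schwarz, the first form of $b$ gives $\mathbb E_\nu b^2\le\Sigma(\lambda)$, and the second gives $\mathbb E_\nu|\bar Xb|\le2\sqrt{\Sigma(\lambda)W}$. Lemma 10 gives $|\mathrm{Err}(F)|\lesssim\sqrt{\epsilon W}+\kappa$. Thus
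$$W\lesssim\sqrt{(\epsilon+\Sigma(\lambda))W}+\Sigma(\lambda)+\kappa,$$
and the claim follows because $\Sigma(X)\le W$. ∎

### B.1 Proof of Theorem 2

By (2) and Lemmas 10 and 11,
$$\mathrm{PerfDiff}(\pi_0,\pi_*)=H^2|\mathrm{Err}(Q)|\lesssim\sqrt{H^3\epsilon}+H^2\epsilon+H^2\beta.$$
If $H\epsilon\le1$, the first term dominates the second. Otherwise the trivial bound $2H\le2\sqrt{H^3\epsilon}$ suffices. ∎

### B.2 Proof of Theorem 3

Take $\delta=1/N$, and condition on a first half for which Lemma 10 holds. For $f,f'\in\mathcal Q$ we have $G(f)\lesssim\Sigma(f)+\epsilon$ and $\mathrm{Cov}_s(f,f')^2\le\mathrm{Var}_sf$. Apply Bernstein's inequality over the net and extend to $\mathcal Q$. With probability at least $1-\delta$, all $f,f'\in\mathcal Q$ satisfy
$$|\widehat{\mathrm{Err}}(f)-\mathrm{Err}(f)|+|\hat\Sigma(f,f')-\Sigma(f,f')|\lesssim\sqrt{\epsilon\Sigma(f)}+\epsilon.\tag{7}$$

*The correction is small.* First-order optimality of $\lambda$ says that for all $f\in\mathcal Q/2$,
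$$\widehat{\mathrm{Err}}(f)-\hat\Sigma(\lambda,f)\le\omega:=\widehat{\mathrm{Err}}(\lambda)-\hat\Sigma(\lambda,\lambda).$$
Taking $f=0$ gives $\omega\ge0$. Since $\lambda\in\mathcal Q$, Lemma 10 and (7) give $\omega+\Sigma(\lambda)\lesssim\sqrt{\epsilon\Sigma(\lambda)}+\epsilon$. So $\Sigma(\lambda)\lesssim\epsilon$ and $\omega\lesssim\epsilon$.

By the symmetry of $\mathcal Q$ and (7), it follows that $|\widehat{\mathrm{Err}}(f)-\Sigma(\lambda,f)|\lesssim\epsilon$ on $\mathcal Q$. Write $Z=\mathrm{Err}-\widehat{\mathrm{Err}}$. By (3), $\mathrm{Err}_{\hat\pi}(f)=\mathrm{Err}(f)-\Sigma(\lambda,f)$, and hence
$$|\mathrm{Err}_{\hat\pi}(f)-Z(f)|\lesssim\epsilon\qquad\text{for all }f\in\mathcal Q.\tag{8}$$

*The remaining error is centered.* Choose $f_0,f_1\in\mathcal Q$ within $\|\cdot\|_*$-distance $\beta$ of $Q,Q'$ respectively, with $f_0$ depending only on the first half. Then $f_2=(f_1-f_0)/2$ lies in $\mathcal Q$. By Lemma 12, $\Sigma(f_2)\lesssim\Sigma(X)+\beta\lesssim\kappa$, so (7) gives $|Z(f_2)|\lesssim\kappa$. Applying (8) to $f_1=f_0+2f_2$, we obtain
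$$|\mathrm{Err}_{\hat\pi}(Q')-Z(f_0)|\lesssim\kappa.$$
This holds with probability at least $1-2/N$, and the left side never exceeds $6$. So it also holds in expectation.

Given any first half, $Z(f_0)$ has mean zero and variance at most $G(f_0)/N_0$. The zero mean and (2) prove the first claim.

Lemmas 10 and 11 give $G(f_0)\lesssim1/H+\kappa$ with probability at least $1-1/N$, and $G(f_0)\le4$ always. Therefore $\mathbb E|Z(f_0)|\lesssim(HN)^{-1/2}+\kappa$, which proves the second claim. ∎

### B.3 Proof of Corollary 4

Let $\mathcal Q$ consist of the functions $(s,a)\mapsto\theta_a^\top\phi(s)$ that are bounded by $1$. This is the unit ball of a normed space of dimension at most $d|A|$, so $\log\mathcal N\le d|A|\log(3N)$.

For any stationary $\pi$, the function $f=(1-\gamma)\hat{\mathcal R}+\gamma\hat{\mathcal P}V^\pi$ lies in $\mathcal Q$, and
$$|Q^\pi-f|\le(1-\gamma)|\mathcal R-\hat{\mathcal R}|+2\gamma D_{\rm TV}(\mathcal P,\hat{\mathcal P}).$$
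Bound the maximum over actions by the sum, change measure from $d^{\pi_*}$ to $d^{\rm off}$ by Cauchy–Schwarz, and apply Pinsker's inequality. This shows that we may take $H^2\beta=\sqrt{1+D_{\chi^2}(d^{\pi_*}\|d^{\rm off})}\,\epsilon_{\rm R,T}$. Now apply Theorem 3. ∎

### B.4 Proof of Theorem 5

*Upper bounds.* Part (a) is Corollary 4 with exact models. For (b), apply Theorem 2 with $\delta=1/N$ to the union of the $K$ classes from Appendix B.3.

*Lower bound for (a).* Take $d$ points, and let $\mathcal G$ contain all functions from them to $[-1,1]$. Every signing has norm $d$. The one-decision MDPs have at most $d$ states, so they are linear in a known one-hot representation. Lemma 9 gives the term $dH^2/(N\log N)$.

For the other term, start in a single decision state. One action has reward $1$ and leads to $+$, and the other has reward $-1$ and leads to $-$. Consider the two ways of assigning these roles. In each, the target picks the better action with probability $1/2+\Delta$, where $\Delta=c\sqrt{H/N}$ for a small constant $c$.

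The two data laws have KL divergence $O(N\Delta^2/H)$, so their total variation distance is at most $1/2$. The target earns $2H\Delta$ in both instances, while any fixed policy earns opposite returns in the two. Its two performance differences thus sum to at least $4H\Delta$. Hence one instance has $\mathbb E\,\mathrm{PerfDiff}\ge H\Delta=c\sqrt{H^3/N}$.

*Lower bound for (b).* Let
$$\ell=\max\big\{\lfloor(d-3)/2\rfloor,\ \lfloor\tfrac12\log_2K\rfloor\big\}\le n,\qquad m=\lfloor n/\ell\rfloor.$$
Polynomials of degree at most three over a binary field give a four-wise independent family $\chi_1,\dots,\chi_{K_0}\in\{\pm1\}^m$ with $K_0\le(2m)^4\le\sqrt K$. On the points $[\ell]\times[m]$, consider the functions
$$g_{k,\theta}(j,i)=\theta_j\chi_k(i),\qquad k\le K_0,\quad\theta\in\{\pm1\}^\ell.$$

Fix any signing $\sigma$, and let $k$ be uniform. Each sum $Y_j=\sum_i\sigma_{ji}\chi_k(i)$ has $\mathbb EY_j^2=m$ and $\mathbb EY_j^4\le3m^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\sqrt{m/3}$. Choosing the best $k$ and $\theta$ shows that $D\ge\ell\sqrt{m/3}$. Since $\ell\ge8$, we have $D-1\gtrsim\sqrt{\ell n}$. Lemma 9 now gives a lower bound of order $\sqrt{\ell H^3/N}/\log N$, and $\ell\gtrsim d+\log K$.

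It remains to supply the representations. Reserve three coordinates to indicate a decision state, $+$, or $-$. The other coordinates vanish on the absorbing states.

- If $\ell=\lfloor(d-3)/2\rfloor$, use one representation for each $k$. It lists the vector $\chi_k(i)e_j\in\mathbb R^\ell$ for the feature $(j,i)$ of each of the two actions. The dimension is $2\ell+3\le d$.
- Otherwise, use one representation for each $(k,\theta)$. It lists the values of $g_{k,\theta}$ at the two actions. The dimension is $5\le d$, and there are at most $K_02^\ell\le K$ representations.

In both cases, every one-decision MDP has rewards and transitions that are linear in one of the listed representations. ∎
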